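# Counting population eigenvalues at the cusp: the sharp error exponent for complex Gaussian data with two atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ Gaussian observations in dimension $p\asymp n$, whose covariance matrix has two distinct eigenvalues and unknown eigenvectors. We work in the critical window where the two clusters of the sample spectrum touch.

For complex data, the smallest possible probability of getting the multiplicities wrong is $n^{-3/16+o(1)}$. For the weights of the population measure, the speed $1/n$ of free deconvolution therefore improves to $n^{-35/32+o(1)}$ in root mean square, and no further. An explicit estimator attains these bounds. For real data the same estimator fails with probability $n^{-3/32+o(1)}$, but we do not prove a matching lower bound.

## 1. Introduction

**Weights of a population spectrum:** Chhaibi, Gamboa, Kammoun and Velasco [CGKV] estimate an atomic population spectrum by free deconvolution, and identify $1/n$ as the best possible speed. Their Cramér–Rao argument needs a regular model. They therefore randomize the multiplicities, and set aside the model in which these are fixed integers [CGKV, Remark 2.2].

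The weights of an actual covariance matrix are multiples of $1/p$, so that an error of order $1/n$ means miscounting a few eigenvalues. When the sample spectrum splits into clusters, one can simply count the eigenvalues in each. We study the point where the gap closes and this method stops being available.

**The assumptions:** We observe $\mathbb X=V^{1/2}\mathbb Y$. The $p\times n$ matrix $\mathbb Y$ has independent standard Gaussian entries, real ($\beta=1$) or complex ($\beta=2$). The matrix $V$ has eigenvalue $x_2$ with multiplicity $N$, and eigenvalue $x_1<x_2$ with multiplicity $p-N$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\frac1n\mathbb X\mathbb X^*$. Set
$$c_1=\frac{p-N}n,\quad c_2=\frac Nn,\quad c=\frac pn,\quad \rho_i=c_ix_i^2,\quad \kappa=\frac{(\rho_1^{1/3}+\rho_2^{1/3})^3}{(x_2-x_1)^2}.$$

**Assumption 1.1 (Critical window).** For a fixed $A>1$, the parameter $(p,N,x_1,x_2)$ belongs to the set $\Theta_n(A)$ defined by
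$$x_1,\ x_2-x_1,\ c_1,\ c_2\in[1/A,A],\qquad |\kappa-1|\le An^{-1/2}.$$

For example, the population $\frac12(\delta_1+\delta_2)$ used in [CGKV] is critical at $c=2(1+4^{1/3})^{-3}\approx0.115$.

**Question 1.2.** In this window, how small can the probability of misestimating $N$ be? How far below $1/n$ can the error on the weight $N/p$ go?

### 1.1. Reformulation through a ramified covering

The Marchenko–Pastur equation approximates the Stieltjes transform of $\frac1n\mathbb X^*\mathbb X$ at the point $z(u)$ by $1/u$. This holds on the set $\{\sigma(u)<1\}$, where
$$z(u)=u+\sum_{i=1}^2\frac{c_ix_iu}{u-x_i},\qquad \sigma(u,v)=\sum_{i=1}^2\frac{\rho_i}{(u-x_i)(v-x_i)},\qquad\sigma(u)=\sigma(u,\bar u).$$
The map $z$ is a covering of degree three, with $z'(u)=1-\sigma(u,u)$. Put
$$u_*=\frac{\rho_2^{1/3}x_1+\rho_1^{1/3}x_2}{\rho_1^{1/3}+\rho_2^{1/3}},\qquad z_*=z(u_*).$$
The minimum of $\sigma$ on $(x_1,x_2)$ is $\sigma(u_*)=\kappa$. For $\kappa<1$, two real branch points bound a gap in the limiting spectrum. For $\kappa=1$ they collide at $z_*$, where the density vanishes like $|x-z_*|^{1/3}$. This is the cusp.

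### 1.2. Literature review

When $\kappa$ has a limit below one, exact separation [BS] recovers $N$. Without separation, moment methods estimate atoms and weights at speed $1/n$ [BCY, YKN], which locates $N$ up to $O_{\mathbb P}(1)$. Deitmar [D] reaches the speed $n^{\varepsilon-1}$ for holomorphic statistics of general spectra. At the cusp, local statistics in the complex case follow the Pearcey process [HHN]. I know of no earlier error exponent for $N$ there.

Onatski, Moreira and Hallin [OMH] found the limiting likelihood ratio for a subcritical spike in white noise. For a critical spike in a Wigner matrix, its logarithm has variance of order $\log n$ [JKOP]. Both works rest on rank-one spherical integrals. Here both hypotheses involve spherical integrals of rank proportional to $n$, which must be compared on events of polynomially small probability.

Several tools are borrowed. Recovering a number of points from a statistic spread over many scales is an idea of Ghosh and Peres [GP]. Section 3 uses the method of characteristics, as in [HL], and sub-Gaussian local laws appear in [BMP]. Appendix B uses the link between Wishart matrices and last passage percolation [BP, DW].

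### 1.3. Structure of the paper

Section 2 states the results, which are of two kinds.

- Statistical: an expansion of the likelihood and the resulting lower bound.
- Computational: an explicit estimator that attains it.

Section 3 studies the Stieltjes transform on the vertical line above the cusp. Section 4 proves the lower bound, and Section 5 analyses the estimator. The appendices contain facts on the covering $z$ and on spherical integrals.

## 2. Main results

All estimates are uniform over $\Theta_n(A)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Error terms $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds. We write
$$L=\log n,\qquad d=\tfrac32\log n,\qquad \gamma=n^{-3/4}L^{3/5},\qquad\theta=n\Big(\frac1{x_1}-\frac1{x_2}\Big).$$

### 2.1. Statistical aspects

#### 2.1.1. The model

As in [CGKV], we give $V$ Haar distributed eigenvectors. For fixed $p,x_1,x_2$, let $\mathbb P_k$ be the law of $\mathbb X$ when $x_2$ has multiplicity $k$. The law of the sample eigenvalues does not depend on the eigenvectors of $V$.

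#### 2.1.2. The statement

**Theorem 2.1 (Sharp lower bound).** Let $\beta=2$. Under Assumption 1.1,
$$\inf_{T}\big[\mathbb P_N(T\ne N)+\mathbb P_{N+1}(T\ne N+1)\big]=n^{-3/16+o(1)}.$$
The infimum is over all estimators $T(\mathbb X)$. They may use $x_1$, $x_2$ and the two candidate multiplicities.

This follows from the next statement, which replaces local asymptotic normality for the integer parameter.

**Theorem 2.2 (Likelihood expansion).** Let $\beta=2$. Under Assumption 1.1 and $\mathbb P_N$, there is a standard Gaussian variable $\mathcal Z$, on an extension of the probability space, such that for each fixed $j\in\mathbb Z$,
$$\log\frac{d\mathbb P_{N+j}}{d\mathbb P_N}=j\sqrt d\,\mathcal Z-\frac{j^2d}2+o(\log n)\qquad\text{w.o.p.}$$

The error term may exceed the typical fluctuation $\sqrt d$. The theorem is designed for polynomially rare events, on which $\mathcal Z$ is of order $\sqrt{\log n}$.

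*Sketch of proof.*

- The likelihood ratio is monotone in every sample eigenvalue. We bound it on each side by moving $O(L^{4/5})$ eigenvalues so as to open a gap.
- Once there is a gap, the spherical integral is close to an explicit product.
- The logarithm of this product is close to a martingale with an almost deterministic bracket.

### 2.2. Computational aspects

Let $\psi(x)=\operatorname{sgn}(x)\log\max(|x|,1)$. For $0\le k<p$ define
$$W_k=\sum_{i=1}^p\psi\Big(\frac{\lambda_i-z_*}\gamma\Big)+\theta z_*+n\log\frac{x_1}{x_2}+\log\frac{(p-k-1)!}{k!}+(2k+1-p)\log(\theta\gamma).$$
The estimator uses only $n$, $p$ and the sample eigenvalues.

1. Deconvolve the first three moments $\mu_r=\frac1p\sum\lambda_i^r$, obtaining
$$\mu_1,\qquad\mu_2-c\mu_1^2,\qquad\mu_3-3c\mu_1\mu_2+2c^2\mu_1^3.$$
2. Find the probability measure with two positive atoms and these moments. If there is none, return $\widehat N=0$.
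3. Compute $\theta$ and $z_*$ from its atoms and weights. Let $\widetilde W_k$ be $W_k$ with these estimates in place of $x_1,x_2,\theta,z_*$.
4. Return $\widehat N=\#\{k:\widetilde W_k\ge0\}$.

**Theorem 2.3.** Let $\beta\in\{1,2\}$. Under Assumption 1.1, for any eigenvectors and each fixed integer $j\ge1$,
$$\mathbb P\big(|\widehat N-N|\ge j\big)=n^{-\frac{3\beta}{32}(2j-1)^2+o(1)}.$$

**Corollary 2.4.** Under Assumption 1.1, the root mean square error of $\widehat N/p$ is $n^{-1-3\beta/64+o(1)}$. If $\beta=2$ and $\Theta_n(A/2)\neq\emptyset$, this is the minimax speed:
$$\inf_{\widehat w}\ \sup\ \big(\mathbb E|\widehat w-N/p|^2\big)^{1/2}=n^{-35/32+o(1)},$$
where the supremum is over $\Theta_n(A)$ and over the eigenvectors.

### 2.3. Further comments

**Relation to the Cramér–Rao bound:** The bound in [CGKV] concerns regular estimators of continuous parameters, so there is no conflict with it. The gain here concerns only the weight, and comes from the integrality of $N$.

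**What is not proved:** I expect $3/32$ to be optimal for real data, but Appendix B is specific to the unitary group. Populations with more than two atoms and the factors $n^{o(1)}$ are also left open.

## 3. Stieltjes transforms above the cusp

In this section $\beta\in\{1,2\}$. To obtain uniform estimates, it suffices to argue along arbitrary sequences of parameters for which $x_i$ and $c_i$ converge. We use the scales
$$R=L^{0.6},\qquad K_0=L^{0.7},\qquad K=L^{0.8},\qquad\gamma_0=(K_0/n)^{3/4},$$
and note that $\gamma=(K/n)^{3/4}$.

For $y>0$, let $u_y$ be the unique solution of $z(u)=z_*+iy$ in the upper half-plane $\mathbb C^+$. With principal logarithms, put
$$H^0(u)=n(1-c)\log u+n\sum_ic_i\Big(\log(u-x_i)+\frac{x_i}{u-x_i}\Big),\qquad b=\sum_i\frac{\rho_i}{(u_*-x_i)^4},$$
$$\mathfrak n(u)=\frac{n\,\Im z(u)\,\Im u}{1+|u|},\qquad\mathfrak n_y=n\min(y^{4/3},y),\qquad r_y=\max(y^{1/3},y).$$
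The following deterministic lemma is proved in Appendix A.

**Lemma 3.1.**

1. We have $z_*\asymp1$. As $n\to\infty$ and $y\to0$ with $y\ge\gamma_0$,
$$u_y-u_*\sim i(y/b)^{1/3},\qquad z'(u_y)\sim3b^{1/3}y^{2/3}.$$
2. There is $\varepsilon>0$ such that, for $y\ge\gamma_0$ and $|u-u_y|\le\varepsilon r_y$, we have $\sigma(u)<1$, $\Im u\asymp r_y$ and $\mathfrak n(u)\asymp\mathfrak n_y$.
3. $\int_\gamma^n|\arg z'(u_y)|\,dy/y=o(L)$.
4. $\Im H^0(u_{\gamma_0})=\pi N+n\gamma_0/u_*+O(K_0)$.
5. $\displaystyle-\frac2\pi\int_{\gamma_0}^\infty\Im\frac1{u_y}\,\frac{dy}y+\frac{c-1}{z_*}=\frac\theta n+O(\gamma_0^{1/3})$.

### 3.1. A local law along characteristics

We may take $V$ diagonal. For $0\le\tau\le x_2$, write $s=x_2-\tau$ and $t_i=(x_i-s)_+$. Let $X_\tau$ be a $p\times n$ matrix with independent entries, defined as follows. In a row with population eigenvalue $x_i$, the entries vanish until time $x_2-x_i$. From then on the row is *active*, and its entries are Brownian motions of variance $1/n$ per unit time.

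Then $X_{x_2}$ has the law of $\mathbb X/\sqrt n$. Let $nc(\tau)$ be the number of active rows, and define
$$M=X_\tau^*X_\tau,\qquad G=(z-M)^{-1},\qquad H=\operatorname{tr}\log(z-M),$$
$$g=\tfrac1n\operatorname{tr}G,\qquad m=zg-1=\tfrac1n\operatorname{tr}MG.$$
Primes denote derivatives in $z$.

We have $dM=d\Xi+c(\tau)d\tau$, with $d\Xi=dX^*X+X^*dX$. The bracket of $\operatorname{tr}f_1(M)d\Xi$ and $\operatorname{tr}f_2(M)d\Xi$ is $\frac4{\beta n}\operatorname{tr}\big(Mf_1(M)f_2(M)\big)d\tau$. With $\epsilon_\beta=2/\beta-1$, Itô's formula gives, for fixed nonreal $z$,
$$dH=-\operatorname{tr}G\,d\Xi-ng\,(c(\tau)+m)\,d\tau+\epsilon_\beta m'\,d\tau.\tag{3.1}$$

For nonreal $u$ with $\sigma(u)<1$, define the characteristic
$$z_\tau=(u-s)(1+m^0),\qquad m^0=\sum_i\frac{c_it_i}{u-x_i}.$$
It runs from $u-x_2$ to $z(u)$. Direct computation shows that
$$\dot z_\tau=1+c(\tau)+2m^0,\qquad\frac{z_\tau(u)-z_\tau(v)}{u-v}=1-\sigma_\tau(u,v),\tag{3.2}$$
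where $\sigma_\tau$ is $\sigma$ with $c_it_i^2$ in place of $\rho_i$.

For $u\in\mathbb C^+$, put $\eta=\eta_\tau=\Im z_\tau=(1-\sigma_\tau(u))\Im u$. Since $t_i\le x_i\tau/x_2$, we have $1-\sigma_\tau(u)\ge\max(1-\sigma(u),s/x_2)$. Since $|u-x_i|^2>\rho_i$, we also have $|z_\tau|\le C(1+|u|)$. Hence
$$\int_0^{x_2}\frac{|z_\tau|}{n\eta_\tau^2}\,d\tau\le\frac C{\mathfrak n(u)}.\tag{3.3}$$

Set $\Delta=g(z_\tau)-1/(u-s)$, so that $m(z_\tau)=m^0+z_\tau\Delta$ and $\Delta=0$ at $\tau=0$. Along the characteristic, (3.1) and its derivative in $z$ become
$$dH=-\operatorname{tr}G\,d\Xi+nz_\tau\big[(u-s)^{-2}-\Delta^2\big]d\tau+\epsilon_\beta m'\,d\tau,\tag{3.4}$$
$$d\Delta=\tfrac1n\operatorname{tr}G^2d\Xi+(\Delta-2m')\Delta\,d\tau+\tfrac{\epsilon_\beta}nm''\,d\tau.\tag{3.5}$$

**Proposition 3.2.** W.o.p., $|\Delta|\le2R/(n\eta_\tau)$ for all $\tau$ and all $u$ in
$$\mathcal U=\{u\in\mathbb C^+:\ \sigma(u)<1,\ |u|\le n^2,\ \mathfrak n(u)\ge L^{0.65}\}.$$

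*Proof.* Fix $u\in\mathcal U$ and set
$$Y=n\eta\Delta,\qquad q_1=\tfrac1n\operatorname{tr}M|G|^2,\qquad q_2=\tfrac{\eta^2}n\operatorname{tr}M|G|^4\le q_1,\qquad e=\frac{3|z_\tau\Delta|}\eta.$$
The spectral theorem gives $-\Re m'=q_1-2q_2$ and $|\eta m''|\le2\sqrt{q_1q_2}$. Since $q_1=-\Im m/\eta$, (3.2) gives
$$\dot\eta/\eta=-2q_1-2\Im(z_\tau\Delta)/\eta.\tag{3.6}$$
By (3.5),
$$dY=\eta\operatorname{tr}G^2d\Xi+(\dot\eta/\eta-2m'+\Delta)Y\,d\tau+\epsilon_\beta\eta m''d\tau,$$
and the coefficient of $Y$ has real part at most $-4q_2+e$.

Let $\mathcal J$ be the martingale part of $|Y|^2$. Its bracket satisfies $d\langle\mathcal J\rangle\le16q_2|Y|^2d\tau$. Therefore
$$\begin{aligned}d|Y|^2&\le d\mathcal J+\big(-8q_2|Y|^2+2e|Y|^2+4\sqrt{q_1q_2}\,|Y|+4q_2\big)d\tau\\&\le d\mathcal J-\tfrac14d\langle\mathcal J\rangle+\big(5q_1+2e|Y|^2\big)d\tau.\end{aligned}$$
Stop when $|Y|$ reaches $R$. Until then, $\int e\le CR/\mathfrak n(u)=o(1)$ by (3.3). Also $\int q_1\le CL$ by (3.6), because $1/n\le\eta\le n^2$. So the last term integrates to $o(R^2)$.

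The exponential martingale inequality gives
$$\mathbb P\big(\sup(\mathcal J-\tfrac14\langle\mathcal J\rangle)\ge R^2/2\big)\le e^{-R^2/4}.$$
As $R^2=L^{1.2}$, we conclude that $\sup_\tau|Y|<R$ w.o.p. Finally, $Y$ is deterministically $n^C$-Lipschitz in $u\in\mathcal U$, and a net of polynomial size completes the proof. ∎

### 3.2. Gaussian approximation

From now on $H$ and $g$ are taken at the final time, unless they appear under a time integral. Define
$$h(y)=\Im\big[H(z_*+iy)-H^0(u_y)\big].$$

**Proposition 3.3.** W.o.p., $|h(\gamma_0)|\le2R$. Moreover, there are a deterministic $v_n\ge0$, independent of $\beta$, and a standard Gaussian variable $\mathcal Z$ such that
$$\frac2\pi\int_\gamma^nh(y)\frac{dy}y=\sqrt{2v_n/\beta}\;\mathcal Z+o(L)\qquad\text{w.o.p.}$$

*Proof.* Let $\mathcal N(u)=-\int_0^{x_2}\operatorname{tr}G(z_\tau(u))\,d\Xi$. We estimate brackets and drifts on the event of Proposition 3.2. By Lemma 3.1(2), $\mathcal U$ contains the discs $|u-u_y|\le\varepsilon r_y$ for $\gamma_0\le y\le n$.

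**Step 1: Brackets.** The resolvent identity and (3.2) give
$$\langle\mathcal N(u),\mathcal N(v)\rangle=-\frac4\beta\int_0^{x_2}\frac{m(z_\tau(u))-m(z_\tau(v))}{z_\tau(u)-z_\tau(v)}d\tau=-\frac2\beta\log(1-\sigma(u,v))+\mathcal E(u,v).\tag{3.7}$$
Here the logarithm is the contribution of $m^0$, and $\mathcal E$ is that of $z_\tau\Delta$.

By Cauchy–Schwarz, $|1-\sigma_\tau(u,v)|$ is at least half of $1-\sigma_\tau(u)$, and at least half of $1-\sigma_\tau(v)$. So for $u,v$ in $\mathcal U$ or its mirror image, (3.3) gives
$$|\mathcal E(u,v)|\le\frac{CR}{|u-v|}\Big(\frac{|\Im u|}{\mathfrak n(u)}+\frac{|\Im v|}{\mathfrak n(v)}\Big).$$
We deduce that, for $\gamma_0\le y\le y'\le n$ and $v\in\{u_{y'},\bar u_{y'}\}$,
$$|\mathcal E(u_y,v)|\le CR/\mathfrak n_y.\tag{3.8}$$
This is immediate if $|u_y-v|\ge\varepsilon r_{y'}/2$. Otherwise, apply the maximum principle to the holomorphic function $\mathcal E(u_y,\cdot)$ on the disc of radius $\varepsilon r_{y'}$ around $v$. In particular,
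$$\langle\Im\mathcal N(u_y),\Im\mathcal N(u_{y'})\rangle=\frac1\beta\log\left|\frac{1-\sigma(u_y,u_{y'})}{1-\sigma(u_y,\bar u_{y'})}\right|+O(R/\mathfrak n_y).\tag{3.9}$$

**Step 2: Drift.** Integrate (3.4). The initial value $n\log(u-x_2)$ and the deterministic drift add up to $H^0(u)$, because
$$\frac{z_\tau}{(u-s)^2}=\frac{1-c(\tau)}{u-s}+\sum_{i:\,t_i>0}\frac{c_i}{u-x_i}.$$
The term in $\Delta^2$ is $O(R^2/\mathfrak n(u))$ by (3.3). On the diagonal, (3.7) and (3.8) give $\int m'\,d\tau=\frac12\log z'(u_y)+O(R/\mathfrak n_y)$. Hence
$$h(y)=\Im\mathcal N(u_y)+\tfrac{\epsilon_\beta}2\arg z'(u_y)+O(R^2/\mathfrak n_y).\tag{3.10}$$

At $y=y'=\gamma_0$, the quotient in (3.9) has modulus $|z'(u_y)|\,\Im u_y/y\to3$. Thus $\Im\mathcal N(u_{\gamma_0})$ has a bounded bracket w.o.p., and so has modulus at most $R$ w.o.p. With (3.10), this proves the first claim.

**Step 3: Time change.** Let $\mathcal M=\frac2\pi\int_\gamma^n\Im\mathcal N(u_y)\,dy/y$. By (3.10) and Lemma 3.1(3), it differs from the integral in the statement by $o(L)$.

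By the stochastic Fubini theorem, $\mathcal M$ is the final value of a continuous martingale. By (3.9), its bracket is $2v_n/\beta+O(RL/K)$ for a deterministic $v_n\ge0$ independent of $\beta$. Note that $RL/K=K$.

Write $\mathcal M$ as a Brownian motion evaluated at its bracket. On a fixed time interval of length $O(K)$, this Brownian motion oscillates by at most $\sqrt K\,L^{0.55}=o(L)$ w.o.p. We may therefore evaluate it at $2v_n/\beta$ instead. ∎

### 3.3. The spectrum near the cusp

For a large constant $C_0$, let $\mathcal G$ be the event that
$$\lambda_1\le C_0,\qquad|h(\gamma_0)|\le3R,\qquad|g(z_*+iy)-1/u_y|\le\frac{3R}{ny}\quad\text{for }\gamma_0\le y\le n.$$
It depends only on the sample eigenvalues.

**For each fixed $j$, $\mathcal G$ holds w.o.p. under $\mathbb P_{N+j}$.** For $j=0$, this follows, with $2R$ in place of $3R$, from the two propositions and the usual bound on the norm of a Gaussian matrix. Passing from $N$ to $N+j$ rescales $|j|$ rows, which perturbs $M$ by rank at most $|j|$. By interlacing, $\Im H$ and $ny\,g$ then change by at most $\pi|j|$.

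Put $\chi_i=(\lambda_i-z_*)/\gamma$, $b_0=b^{-1/3}u_*^{-2}$ and $b_1=\sqrt3\,b_0/(2\pi)$.

**Lemma 3.4.** The following hold uniformly on $\mathcal G$.

1. $\sum_i(1+\chi_i^2)^{-1}=O(K)$.
2. $\#\{i:\chi_i>0\}=N+O(K_0)$, and $\chi_k=o(1)$ whenever $k=N+O(1)$.
3. Let $f$ be a fixed bounded function with finitely many discontinuities, such that $f(x)=|x|^{-1}+O(x^{-2})$ at infinity. Then
$$\sum_if(\chi_i)=\theta\gamma+Kb_1\int_{\mathbb R}\Big(f(x)-\frac1{|x|}\Big)|x|^{1/3}dx+o(K).$$

*Proof.* Let $g^\sharp(z)=\frac1n\sum_{i\le p}(z-\lambda_i)^{-1}=g(z)+(c-1)/z$, and
$$F(\zeta)=\gamma^{-1/3}\Big(\frac1{u_*}+\frac{c-1}{z_*}-g^\sharp(z_*+\gamma\zeta)\Big).$$
Up to a real constant, $F(\zeta)$ equals $K^{-1}\sum_i(\chi_i-\zeta)^{-1}$. By Lemma 3.1(1),
$$F(it)=(i+o(1))\,b_0t^{1/3}\qquad\text{uniformly for }\gamma_0/\gamma\le t\le2.\tag{3.11}$$
Holomorphic self-maps of $\mathbb C^+$ form a normal family, so $F(\zeta)\to b_0e^{i\pi/3}\zeta^{1/3}$ locally uniformly. Stieltjes inversion gives
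$$\frac1K\sum_i\frac{\delta_{\chi_i}}{1+\chi_i^2}\longrightarrow\frac{b_1|x|^{1/3}}{1+x^2}\,dx\tag{3.12}$$
vaguely. The total mass $\Im F(i)$ tends to $b_0$, which is the mass of the limit, so the convergence is weak. This proves (1).

For (2), use
$$\mathbf 1_{x>0}=\frac12+\frac1\pi\arctan x+\frac1\pi\frac x{1+x^2}+O\Big(\frac1{1+x^2}\Big).$$
Sum this over the eigenvalues of $M$, centered at $z_*$ and divided by $\gamma_0$. With $H$ and $g$ evaluated at $z_*+i\gamma_0$, we get
$$\#\{i:\chi_i>0\}=\frac1\pi\Im H-\frac{n\gamma_0}\pi\Re g+O(n\gamma_0|\Im g|).$$
Here $g=1/u_*+O(\gamma_0^{1/3})$, so Lemma 3.1(4) gives $N+O(K_0)$. By (3.12), every fixed interval contains a number of points $\chi_i$ of order $K\gg K_0$. Hence $\chi_k\to0$.

For (3), define
$$\Phi(y)=-\frac{2n}\pi\int_y^\infty\Im g^\sharp(z_*+it)\frac{dt}t,\qquad\varphi(x)=\frac2\pi\int_1^\infty\frac{dt}{x^2+t^2},$$
so that $\sum_i\varphi(\chi_i)=\gamma\Phi(\gamma)$. On $\mathcal G$, Lemma 3.1(5) gives $\Phi(\gamma_0)=\theta+O(n\gamma_0^{1/3})$. In this estimate the range $t>n$ contributes $O(1)$, since the transforms there are $O(1/t)$. Integrating (3.11) from $\gamma_0/\gamma$ to $1$ then yields
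$$\sum_i\varphi(\chi_i)=\theta\gamma-\frac6\pi b_0K+o(K).\tag{3.13}$$
Since $b_1\int|x|^{1/3}(x^2+t^2)^{-1}dx=b_0t^{-2/3}$, this is (3) for $f=\varphi$. In general $(1+x^2)(f-\varphi)$ is bounded, and (3.12) applies to it. ∎

**Lemma 3.5.** There is a deterministic $a_n$, independent of $\beta$, such that under $\mathbb P_N$,
$$W_N=a_n+\sqrt{2v_n/\beta}\;\mathcal Z+o(L)\qquad\text{w.o.p.}$$

*Proof.* The identity $\arctan x+\arctan(1/x)=\frac\pi2\operatorname{sgn}x$ gives
$$\psi(x)=\frac2\pi\int_1^\infty\arctan\frac xt\,\frac{dt}t-\frac2\pi\frac x{1+x^2}+O\Big(\frac1{1+x^2}\Big).$$
Sum over $x=\chi_i$ on $\mathcal G$. The last term contributes $O(K)$. The middle term contributes $\frac2\pi n\gamma\,\Re g^\sharp(z_*+i\gamma)$, which is deterministic up to $O(R)$.

In the first term put $y=\gamma t$. The range $y>n$ contributes $O(1)$. For $y\le n$, the sum $\sum_i\arctan((\lambda_i-z_*)/y)$ equals $h(y)$ plus a deterministic quantity. Proposition 3.3 concludes. ∎

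## 4. The lower bound

Let $P$ be a uniformly distributed orthogonal projection of rank $k$ in $\mathbb C^p$, and set
$$I_k(\lambda)=\mathbb E\exp\big(\theta\operatorname{tr}P\operatorname{diag}(\lambda)\big).$$
For $\beta=2$, averaging the Gaussian density over the eigenvectors gives
$$\ell_k:=\log\frac{d\mathbb P_{k+1}}{d\mathbb P_k}=n\log\frac{x_1}{x_2}+\log\frac{I_{k+1}}{I_k}(\lambda).$$
The next lemma is proved in Appendix B. Write $\mathsf s(k)=\prod_{j=0}^{k-1}j!$.

**Lemma 4.1.** Let $1\le k<p$.

1. The ratio $I_{k+1}/I_k$ is nondecreasing in each variable.
2. If $\lambda_1\ge\dots\ge\lambda_p$ and $\lambda_k>\lambda_{k+1}$, then $I_k=J_k\Pi_k$, where $0<\Pi_k\le1$ and
$$J_k=\frac{\mathsf s(p)}{\mathsf s(k)\mathsf s(p-k)}\ \frac{e^{\theta(\lambda_1+\dots+\lambda_k)}}{\prod_{i\le k<j}\theta(\lambda_i-\lambda_j)}.$$
3. Let moreover $\lambda_{k+1}<w<\lambda_k$ and $s_r=\sum_i|\lambda_i-w|^{-r}$. If $s_1<\theta$, then
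$$\Pi_k\ge1-\frac{2s_2}{(\theta-s_1)^2}.$$

**Proposition 4.2.** Let $\beta=2$ and $k=N+O(1)$. On $\mathcal G$, we have $\ell_k=W_k+O(K)$.

### 4.1. Proof of Proposition 4.2

**Step 1: Opening a gap.** Let $B\ge3$ be a constant, chosen below. Define $\lambda_i'=z_*+\gamma\chi_i'$ by
$$\chi'_i=\chi_i\quad(i\le k),\qquad\chi'_{k+1}=-1,\qquad\chi'_i=\min(\chi_i,-B)\quad(i\ge k+2).$$
Since $\chi_{k+1}=o(1)$, the vector $\lambda'$ is ordered, and $\lambda'\le\lambda$ coordinatewise. Parts (1) and (2) of Lemma 4.1 give
$$\frac{I_{k+1}}{I_k}(\lambda)\ \ge\ \frac{I_{k+1}}{I_k}(\lambda')\ \ge\ \Pi_{k+1}(\lambda')\,\frac{J_{k+1}}{J_k}(\lambda').\tag{4.1}$$

**Step 2: The factor $\Pi_{k+1}$.** Apply Lemma 4.1(3) to $\lambda'$ at rank $k+1$, with $w=z_*-2\gamma$. By Lemma 3.4, $\gamma^2s_2=O(K)$ and $\gamma s_1=\sum_if(\chi_i)+O(K_0)$, where
$$f(x)=\frac1{x+2}\quad(x>0),\qquad f(x)=\frac1{\max(|x|,B)-2}\quad(x\le0).$$
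The integral of $(f(x)-|x|^{-1})|x|^{1/3}$ over $x>0$ is negative. Over $x<0$ it equals $B^{1/3}(-\frac94+o(1))$ as $B\to\infty$, by scaling. Fix $B$ so that this is negative too.

Lemma 3.4(3) now gives $\theta-s_1\ge C^{-1}K/\gamma$. Hence $\Pi_{k+1}(\lambda')\ge1-O(1/K)$.

**Step 3: The product.** By the definition of $J_k$,
$$\begin{aligned}\log\frac{J_{k+1}}{J_k}(\lambda')={}&\log\frac{(p-k-1)!}{k!}+(2k+1-p)\log(\theta\gamma)+\theta z_*-\theta\gamma\\&+\sum_{i\le k}\log(\chi_i+1)-\sum_{i\ge k+2}\log\big(\max(-\chi_i,B)-1\big).\end{aligned}$$
We have $\chi_i\ge-o(1)$ in the first sum and $\chi_i\le o(1)$ in the second. So each summand, with its sign, equals
$$\psi(\chi_i)+\varphi(\chi_i)+O\big((1+\chi_i^2)^{-1}\big).$$
By (3.13), the terms $\varphi(\chi_i)$ cancel $-\theta\gamma$ up to $O(K)$. With (4.1), this proves $\ell_k\ge W_k-O(K)$.

**Step 4: The reverse inequality.** Use the mirror construction
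$$\chi'_i=\max(\chi_i,B)\quad(i\le k),\qquad\chi'_{k+1}=1,\qquad\chi'_i=\chi_i\quad(i\ge k+2).$$
Now $\lambda'\ge\lambda$, so that
$$\frac{I_{k+1}}{I_k}(\lambda)\le\frac1{\Pi_k(\lambda')}\,\frac{J_{k+1}}{J_k}(\lambda').$$
Step 2, with $w=z_*+2\gamma$ and $f(-x)$, gives $\Pi_k(\lambda')\ge1-O(1/K)$. In Step 3, both $\theta\gamma$ and the terms $\varphi(\chi_i)$ change sign. Hence $\ell_k\le W_k+O(K)$. ∎

### 4.2. Proof of Theorem 2.2

**Step 1: Integer exponential moments.** By definition,
$$W_{k+1}-W_k=\log\frac{\theta^2\gamma^2}{(k+1)(p-k-1)}.\tag{4.2}$$
For $k=N+O(1)$ this is $2\log\gamma+O(1)=-d+O(\log L)$. So for $\beta=2$ and fixed $j\in\mathbb Z$, Proposition 4.2 gives, on $\mathcal G$,
$$\log\frac{d\mathbb P_{N+j}}{d\mathbb P_N}=jW_N-\frac{j(j-1)}2\,d+O(K).\tag{4.3}$$
Since $\mathbb P_{N+j}(\mathcal G)\to1$, it follows that
$$\mathbb E_N\big[e^{jW_N};\mathcal G\big]=\exp\Big(\frac{j(j-1)}2\,d+O(K)\Big).\tag{4.4}$$

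**Step 2: Identification of $a_n$ and $v_n$.** Let $\mathcal W=a_n+\sqrt{v_n}\,\mathcal Z$. By (4.4) with $j=\pm1$, Markov's inequality and Lemma 3.5, we have $\mathbb P(|\mathcal W|>4L)\le1/n$ for large $n$. Thus $|a_n|+v_n=O(L)$.

Consequently $e^{\pm\mathcal W}$ have polynomially bounded second moments. The same holds for $e^{\pm W_N}\mathbf 1_{\mathcal G}$, by (4.4) with $j=\pm2$. By Cauchy–Schwarz, restricting the first moments of these variables to an event of overwhelming probability changes them by $O(n^{-D})$ for every $D$.

We may therefore compare the first moments through Lemma 3.5. This gives
$$a_n+\tfrac12v_n=o(L),\qquad-a_n+\tfrac12v_n=d+o(L).$$
So $v_n=d+o(L)$ and $a_n=-d/2+o(L)$.

**Step 3: Conclusion.** These constants do not depend on $\beta$. Also, a centered Gaussian variable of variance $o(L)$ is $o(L)$ w.o.p. So for both values of $\beta$, under $\mathbb P_N$,
$$W_N=-\frac d2+\sqrt{2d/\beta}\;\mathcal Z+o(L)\qquad\text{w.o.p.}\tag{4.5}$$
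For $\beta=2$, inserting (4.5) into (4.3) proves the theorem. ∎

### 4.3. Proof of Theorem 2.1

For every estimator $T$,
$$\mathbb P_N(T\ne N)+\mathbb P_{N+1}(T\ne N+1)\ge\mathbb E_N\min(1,e^{\ell_N})\ge\mathbb P_N(\ell_N\ge0).$$
By Theorem 2.2 and the Gaussian tail estimate, the last probability is
$$e^{-d/8+o(L)}=n^{-3/16+o(1)}.$$
The matching upper bound is Theorem 2.3, proved below, applied with $2A$ in place of $A$. ∎

## 5. The risk of the estimator

*Proof of Theorem 2.3.*

**Step 1: The preliminary estimates.** Let $m_r$ be the moments of the population measure. By Wick's formula, the means of $\mu_1,\mu_2,\mu_3$ are
$$m_1,\qquad m_2+cm_1^2,\qquad m_3+3cm_1m_2+c^2m_1^3,$$
up to $O(1/n)$. By the Hoffman–Wielandt inequality for singular values, $\sum_i\min(\lambda_i,C_0)^r$ is an $O(1)$-Lipschitz function of $\mathbb Y$. The truncation has an exponentially small effect on the means. Gaussian concentration then shows that the deconvolved moments have error $O(R/n)$ w.o.p.

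On our parameter range, the atoms and weights are smooth functions of three moments. Thus $x_1$, $x_2$, $\theta/n$ and $z_*$ are estimated within $O(R/n)$ w.o.p.

**Step 2: Plugging in.** We have $\varphi(x)\asymp(1+|x|)^{-1}$. So for $|z-z_*|\le\gamma$, (3.13) shows that $\sum_i\psi((\lambda_i-z)/\gamma)$ is Lipschitz in $z$, with constant
$$\frac C\gamma\sum_i\varphi(\chi_i)=O(n).$$
The other terms of $W_k$ are $O(n)$-Lipschitz in $(x_1,x_2,z_*)$. Hence $\widetilde W_k=W_k+O(R)$ w.o.p.

**Step 3: The tails.** Formula (4.2) also holds for $\widetilde W_k$, with the estimated $\theta$. W.o.p. its numerator is $n^{1/2+o(1)}$, while its denominator is at least $p-1$. So $\widetilde W_k$ is decreasing in $k$, and
$$\widehat N\ge N+j\iff\widetilde W_{N+j-1}\ge0,\qquad\widehat N\le N-j\iff\widetilde W_{N-j}<0.$$
By (4.2) and (4.5), each of these events has probability
$$\exp\Big(-\frac\beta4\big(j-\tfrac12\big)^2d+o(L)\Big)=n^{-\frac{3\beta}{32}(2j-1)^2+o(1)}.\qquad∎$$

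*Proof of Corollary 2.4.* We have
$$\mathbb P(\widehat N\ne N)\le\mathbb E|\widehat N-N|^2\le4\,\mathbb P(\widehat N\ne N)+p^2\,\mathbb P(|\widehat N-N|\ge3).$$
By Theorem 2.3, both sides are $n^{-3\beta/32+o(1)}$.

Conversely, given any $\widehat w$, let $T$ be the integer nearest to $p\widehat w$. Then
$$\mathbb E|\widehat w-N/p|^2\ge\frac{\mathbb P(T\ne N)}{4p^2}.$$
Apply Theorem 2.1 at a point of $\Theta_n(A/2)$. For large $n$, both of its hypotheses lie in $\Theta_n(A)$, and the supremum over eigenvectors dominates the Haar average. ∎

## Appendix A. The covering near the cusp

The map $z$ is real on the real line, so no preimage of a point $\zeta\in\mathbb C^+$ is real. For large imaginary $\zeta$, one preimage is near $\zeta$. The other two are near $x_i+\rho_i/\zeta$, in the lower half-plane. By continuity, every $\zeta\in\mathbb C^+$ has exactly one preimage in $\mathbb C^+$.

Since $\Im z(u)=(1-\sigma(u))\Im u$, we get $\sigma(u_y)<1$, $\Im u_y\ge y$ and $u_y=iy+O(1)$.

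*Proof of Lemma 3.1.*

(1) We have
$$z(u_*+w)-z_*=(1-\kappa)w-bw^3+O(w^4),\qquad|1-\kappa|\le An^{-1/2}=o(\gamma_0^{2/3}).\tag{A.1}$$
Rouché's theorem gives the asymptotics of $u_y$, and those of $z'(u_y)$ follow. It also shows that the three preimages $v_j$ of $z_*$ lie within $O(n^{-1/4})$ of $u_*$. Now
$$z(u)-z_*=\frac{(u-v_1)(u-v_2)(u-v_3)}{(u-x_1)(u-x_2)}.$$
Evaluate this function and its logarithmic derivative at $u=0$, where $z=0$ and $z'=1-c$. We obtain
$$z_*=\frac{u_*^3}{x_1x_2}+O(n^{-1/4}),\qquad\frac{c-1}{z_*}=\frac1{x_1}+\frac1{x_2}-\frac3{u_*}+O(n^{-1/4}).\tag{A.2}$$

(2) The preceding facts give $\Im u_y\asymp|u_y-u_*|\asymp r_y$. On the disc of radius $\Im u_y/2$ around $u_y$, we have $|z'|\le C\min(r_y^2,1)=Cy/r_y$. So for small $\varepsilon$, $|z(u)-z(u_y)|\le y/2$ on the stated disc. All the claims follow.

(3) Since $|z'(u_y)-1|\le\sigma(u_y)<1$, the argument is bounded by $\pi/2$, and it is $O(y^{-2})$ for large $y$. By (1), it tends to zero as $y\to0$ with $y\ge\gamma_0$.

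(4) The function $H^0/n-z/u_*$ has imaginary part $\pi c_2$ at $u_*+i0$. Its derivative is $(1/u-1/u_*)z'(u)$. This is $O(\gamma_0)$ on the segment from $u_*$ to $u_{\gamma_0}$, which has length $O(\gamma_0^{1/3})$.

(5) Consider the rational differential
$$\omega=\Big(\frac1u-\frac1{u_*}\Big)\frac{z'(u)\,du}{z(u)-z_*}.$$
On the curve $\Gamma=\{u_y:y\ge\gamma_0\}$, it equals $(1/u_y-1/u_*)\,dy/y$.

Join $\Gamma$ to its mirror image by a small circular arc centered at $u_*$ and passing to its right. Close the contour by a large arc on the right. The only enclosed pole is $x_2$, with residue $1/u_*-1/x_2$. By (A.1), the small arc contributes $O(\gamma_0^{1/3})$. The large arc contributes $-i\pi/u_*$ in the limit. Therefore
$$-\frac2\pi\,\Im\int_\Gamma\omega=\frac3{u_*}-\frac2{x_2}+O(\gamma_0^{1/3}).$$
Adding the second identity of (A.2) finishes the proof. ∎

## Appendix B. Spherical integrals over Grassmannians

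We prove the three parts of Lemma 4.1 in order.

### B.1. Monotonicity

We use the confluent form of the Harish-Chandra–Itzykson–Zuber formula. For distinct $\lambda_i$, it states that $I_k(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)$ is a nonzero constant times $\det(f_a(\lambda_i))$, where the functions $f_a$ are
$$1,\ x,\ \dots,\ x^{p-k-1},\qquad e^{\theta x},\ xe^{\theta x},\ \dots,\ x^{k-1}e^{\theta x}.$$
Fix distinct $\lambda_2,\dots,\lambda_p$, and let $x=\lambda_1$ range over $\mathbb R$. For real $t$,
$$(I_{k+1}-tI_k)\prod_{j\ge2}(x-\lambda_j)=Q_1(x)+Q_2(x)e^{\theta x},$$
where $Q_1,Q_2$ are polynomials with $\deg Q_1\le p-k-1$ and $\deg Q_2=k$. The leading coefficient of $Q_2$ does not vanish, because it is a nonzero multiple of $I_k(\lambda_2,\dots,\lambda_p)$.

By Rolle's theorem, such a function has at most $p$ real zeros, counted with multiplicity. The product accounts for $p-1$ of them. So $I_{k+1}/I_k$ takes each value at most once.

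This ratio is continuous and positive, and comparing degrees shows that it tends to infinity as $x\to+\infty$. Hence it is increasing. Symmetry and continuity give part (1).

### B.2. A Gaussian representation

Almost every rank $k$ projection is uniquely of the form
$$P=FF^*,\qquad F=\begin{pmatrix}(1-Z^*Z)^{1/2}\\ Z\end{pmatrix},\qquad Z\in\mathbb C^{(p-k)\times k},\quad\|Z\|<1.$$
For uniform $P$, the law of $Z$ is invariant under unitary multiplication on both sides. Its singular values are those of a $(p-k)\times k$ corner of a Haar unitary matrix. So $Z$ has the law of that corner.

An $r\times k$ corner with $r+k\le p$ has density proportional to $\det(1-Z^*Z)^{p-r-k}$ on the unit ball [C]. Thus $Z$ is uniform on the ball, whose volume is $\pi^{k(p-k)}\mathsf s(k)\mathsf s(p-k)/\mathsf s(p)$ [H]. Moreover,
$$\operatorname{tr}P\operatorname{diag}(\lambda)=\sum_{i\le k}\lambda_i-\sum_{i\le k<j}(\lambda_i-\lambda_j)|Z_{ji}|^2.$$
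This proves part (2), with $\Pi_k=\mathbb P(\|Z\|<1)$, where $Z$ now has independent centered circular Gaussian entries of variances $1/(\theta(\lambda_i-\lambda_j))$.

### B.3. Last passage percolation

We use the following theorem [BP, DW]. *Let $Z$ have independent centered circular Gaussian entries of variances $1/(\alpha_i+\alpha'_j)$, with $\alpha_i,\alpha'_j>0$. Put independent exponential weights $e_{ij}$ of rates $\alpha_i+\alpha'_j$ on the same rectangle. Then $\|Z\|^2$ has the law of the maximal weight of an up-right path from the first corner to the last.*

Take $\alpha_i=\theta(\lambda_i-w)$ for $i\le k$, and $\alpha'_j=\theta(w-\lambda_{k+j})$ for $j\le p-k$. We compare with the stationary model, as in [BCS]. Add independent exponential weights of rate $\alpha_i$ at $(i,0)$ and of rate $\alpha'_j$ at $(0,j)$. The new passage time $\mathcal T$ from the origin to $(k,p-k)$ dominates the old one.

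Suppose that the increments of the passage time along the bottom and left sides of the cell $(i,j)$ are independent exponential variables $\xi,\xi'$, of rates $\alpha_i,\alpha'_j$. The increments along its top and right sides are then
$$e_{ij}+(\xi-\xi')_+,\qquad e_{ij}+(\xi'-\xi)_+.$$
This pair has the law of $(\xi,\xi')$, because $\min(\xi,\xi')$ has rate $\alpha_i+\alpha'_j$ and is independent of $\xi-\xi'$. By induction on cells, the increments along any down-right path are independent, with these rates.

So $\mathcal T$ is a sum of independent exponential variables of rates $\alpha_i$ along the bottom edge, plus such a sum with rates $\alpha'_j$ along the right edge. Hence $\mathbb E\mathcal T=s_1/\theta$ and $\operatorname{Var}\mathcal T\le2s_2/\theta^2$. Chebyshev's inequality gives part (3). ∎
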